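# Reinforcement Learning when Exploration Is Free: Tight Bounds for Policy Search with a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an expert's cost-to-go, learning a policy is about as easy as classification. Policy search methods for reinforcement learning try to obtain the same effect from a good distribution of starting states. We determine how far this can go when the learner has both such a distribution and a simulator that can return to any visited state. If the policy class contains a policy that is optimal at every state, the sample complexity in the horizon $T$ is $\exp(\tilde\Theta(T^{1/3}))$. The upper bound comes from a new form of policy iteration whose critic plans over short lists of policies, and it breaks the $\exp(\Omega(\sqrt T))$ barrier that holds without a simulator. The lower bound holds for every algorithm, with constant coverage of every policy. If the class merely contains a policy of optimal total cost, the complexity rises to $\exp(\Theta(T))$. The same construction shows that the distribution mismatch term in the guarantee of No-Regret Policy Iteration is unavoidable up to a logarithmic factor.

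## 1 Introduction

In robotics, game playing and structured prediction, it is often easier to name a class containing a good policy than to model values or dynamics. Two kinds of help are commonly used to search such a class. Imitation methods such as DAgger [14] and AggreVaTe [13] consult an expert. Reinforcement learning methods such as CPI [6], PSDP [1] and NRPI [13] start their rollouts from an *exploration distribution* $\nu$ over the states that matter. The standard exponential separation between imitation and reinforcement learning comes from the difficulty of finding those states [16]. One may therefore hope that a good $\nu$ can replace the expert.

The classical guarantees fall short of this hope. NRPI competes with any policy in the class, but pays the horizon times the $L_1$ distance between $\nu$ and that policy's state distribution. Ross and Bagnell [13] identify this as a limitation and contrast it with the multiplicative guarantees of CPI and PSDP. Those guarantees, however, require the class to represent greedy improvements of the learner's own intermediate policies. This condition, *policy completeness*, can fail even if the class contains the optimal policy.

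Recent work shows that the type of access to the environment matters. Krishnamurthy, Li and Sekhari [8] prove that neither a simulator alone nor an exploration distribution alone suffices for agnostic policy search. Li [9] shows that an exploration distribution alone fails even when the class contains the optimal policy: under pushforward concentrability, a strong form of coverage, the complexity is $\exp(\Theta(\sqrt T))$. The combination of the two resources has looked more promising. It gives polynomial sample complexity in Block MDPs with pushforward concentrability [8], and simulators are known to remove the completeness assumption from value-based learning [10].

We settle the horizon dependence of this combined setting in general MDPs.

- If the class contains a policy that is optimal at every state, $\exp(O(T^{1/3}\log T))$ samples suffice (Corollary 2.2) and $\exp(\Omega(T^{1/3}))$ are necessary (Theorem 3.1).
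- If the class only approximates the optimal policy, every learner with $n$ samples can be forced to amplify the approximation error by $\exp(\Omega(T/\log^2(nT)))$ (Theorem 3.1).
- Competing with the best policy in an arbitrary class takes $\exp(\Omega(T))$ samples, even when uniformly random actions cover every policy within a factor of four (Theorem 3.2).

An expert is thus worth a superpolynomial number of samples even after the exploration problem has been removed.

## 2 Policy Search with Lists of Policies

### 2.1 Preliminaries

We consider an MDP with horizon $T$, finite action set $A$, and a finite but arbitrarily large state space. States include the time step. Costs are nonnegative and sum to at most $1$ along any trajectory; other ranges follow by rescaling. We write $V^\pi$ for the cost-to-go of $\pi$, $J(\pi)$ for its expected total cost, and $d^t_\pi$ for its state distribution at time $t$. The optimal quantities over all policies are $V^*$, $Q^*$ and $J^*$.

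The learner knows a finite class $\Pi$ of deterministic policies. A *query* does one of two things:

1. It draws a state from the initial distribution or from one of the exploration distributions $\nu_1,\dots,\nu_T$.
2. It applies an action at any previously seen state, and returns the cost and a fresh next state.

This is the hybrid reset model of [8]. After its queries, the learner outputs a policy. Our lower bounds allow that policy to be randomized, history dependent and outside $\Pi$.

We say that $\nu$ has **coverage $C$** if every policy, started from the initial distribution or from any $\nu_t$, has state distribution at most $C\nu_{t'}$ at every time $t'$ from then on. Conditions of this kind are standard for approximate policy iteration [15]. The condition holds if $\nu$ is the state distribution of an exploration policy and $d^t_\pi\le C\nu_t$ for all $\pi,t$. It also holds under pushforward concentrability, which bounds the initial distribution and every next-state distribution by $C\nu_t$.

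We measure the quality of $\Pi$ by its cost-sensitive classification regret against the optimal cost-to-go:
$$
\epsilon_{\rm class}=\min_{\pi\in\Pi}\frac1T\sum_{t=1}^T\mathbb E_{s\sim\nu_t}\big[Q^*(s,\pi(s))-V^*(s)\big].
$$
We call $\Pi$ **realizable** if one of its members is optimal at every state, in which case $\epsilon_{\rm class}=0$.

Suppose an expert supplied $Q^*(s,\cdot)$ at $n$ states drawn from $\nu$. Empirical risk minimization and the performance difference lemma would then give excess cost $CT(\epsilon_{\rm class}+O(\sqrt{\log(|\Pi|/\delta)/n}))$ with probability $1-\delta$. We ask how close one can come to this without the expert.

### 2.2 Algorithm: ListPI

PSDP works backward in time and judges each decision by the cost-to-go of the policy already built. Errors in that policy distort the next training problem, so they can grow by a constant factor at every step. *List Policy Iteration* (ListPI) slows this growth by using a critic that is better than the policy being built.

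Divide time into *windows* of at most $L$ steps, and group these into $\lceil T/(kL)\rceil$ *stages* of at most $k$ windows each. For a window $w$, let $\mu_w$ be the exploration distribution at its first step. Let $(\mathcal T^\pi_wf)(s)$ be the expected cost of running $\pi$ through the window from $s$, plus the expected value of $f$ at the state reached.

In each window we select a list of $\Lambda=\lceil 2Ck\rceil+1$ policies. The critic is the cost-to-go of a planner that picks the best list member at the start of every window. The output policy uses only the first member of each list, so it needs no simulator at test time.

**Algorithm 1: ListPI**

1. For each stage, from last to first:
   1. Number its windows $1,\dots,k'$. Let $U_{k'+1}$ be the cost-to-go of the part of $\hat\pi$ already built (zero at the horizon).
   2. For $w=k',\dots,1$:
      - Define $\Phi_w(G)=\mathbb E_{s\sim\mu_w}\min_{\pi\in G}(\mathcal T^\pi_wU_{w+1})(s)$. Form estimates $\hat\Phi_w(G)$ for all nonempty $G\subseteq\Pi$ with $|G|\le\Lambda$.
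      - Start from $G_w=\emptyset$. Repeat $\Lambda$ times: add a policy $\pi\in\Pi$ minimizing $\hat\Phi_w(G_w\cup\{\pi\})$.
      - Define $U_w=\min_{\pi\in G_w}\mathcal T^\pi_wU_{w+1}$.
      - In window $w$, let $\hat\pi$ follow the first policy added to $G_w$.
2. Return $\hat\pi$.

### 2.3 Estimating the Cost-to-Go

The functions $U_w$ are evaluated on demand with the simulator. To estimate $\Phi_w$, we draw states from $\mu_w$ and grow trajectory trees [7] through the window, trying every action at every node. One such tree contains a rollout of every policy in $\Pi$. We then evaluate $U_{w+1}$ at the leaves.

Each evaluation involves up to $k$ nested minima of expectations. Plain nested sampling to accuracy $\alpha$ would cost $\alpha^{-\Theta(k)}$, which is too much for the very small $\alpha$ that we need. Multilevel Monte Carlo [5] reduces this to $\alpha^{-2}$ times a factor $\mathrm{poly}(\Lambda,k,\log(1/\alpha))$ per level of nesting. Its use for nested expectations and Bellman equations is known [2, 17]. The Appendix proves the version we need.

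### 2.4 Analysis

**Theorem 2.1.** *Suppose $\nu$ has coverage $C$. For any integers $1\le k,L\le T$ and any $\alpha,\delta\in(0,1)$, ListPI can be run with*
$$
|A|^L\,\big(2Ck\log(4/\alpha)\big)^{O(k)}\,\mathrm{poly}\big(T,1/\alpha,\log(|\Pi|/\delta)\big)
$$
*queries so that, with probability at least $1-\delta$,*
$$
J(\hat\pi)-J^*\le C\,(4kC^2)^{\lceil T/(kL)\rceil}\,\big(T\epsilon_{\rm class}+4k\alpha\big).
$$

The proof is in the Appendix. The main point is that the list length does not depend on the target accuracy. When the critic is accurate, the first policy on a list is already nearly optimal, so little remains for the others to gain. After $\Lambda$ greedy choices, any further policy could gain only a $1/(2Ck)$ fraction of that amount. Error therefore compounds only once per stage.

There are now three exponential costs: in the window length, in the number of windows per stage, and in the number of stages. The product of these three numbers is about $T$. Balancing them gives the following bound.

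**Corollary 2.2.** *If $\Pi$ is realizable and $\nu$ has coverage $C$, then ListPI returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
$$
(2C|A|T)^{O(T^{1/3})}\,\mathrm{poly}\big(1/\epsilon,\log(|\Pi|/\delta)\big)
$$
*queries.*

### 2.5 Discussion

**Comparison to PSDP.** With $k=1$ the lists play no role and ListPI is PSDP applied to windows. Taking $L\approx\sqrt T$ then gives the $\exp(O(\sqrt T))$ rate of [9]. Pushforward concentrability implies our coverage condition, so the lower bound of [9] shows that the improvement in Corollary 2.2 requires the simulator.

**Comparison to policy switching.** Following the best of several policies at each state is a known way to improve on all of them [3, 4]. Our list selection uses the classical greedy argument for submodular functions [12]. Here these ideas serve to build a temporary critic, which is discarded at the end of each stage before it becomes too expensive to evaluate.

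## 3 Lower Bounds via Encrypted Relays

A simulator lets the learner compare many continuations of one state, and coverage lets it begin anywhere that matters. To defeat both, we make all policies look alike in every local experiment. Each policy carries a secret bit through the environment in encrypted form, and the bit can be read only by following that policy for many steps.

**Relays.** A *relay* occupies $\lambda+1$ consecutive steps, at positions $0,\dots,\lambda$. Several relays may be placed one after another. Actions are pairs $(e,b)\in\{0,1\}^2$. A state at time $t$ contains:

- a *node* $v\in[B]^t$, for a large integer $B$;
- the previous action $z$;
- an *advice vector* $y$, with one bit $y_j$ for each $j\in\{0,1\}^\lambda$.

The class $\Pi$ consists of the $2^\lambda$ policies $\pi_j$. At position $i$, policy $\pi_j$ plays $(j_{i+1},y_j)$, where $j_{\lambda+1}=0$.

A transition appends a uniformly random symbol to $v$, records the action as $z$, and writes new advice $Y(v,z)$. The advice is determined by tables that are part of the unknown MDP. For each $j$, every node at position $0$ has a *secret* $\sigma_j(v)$, and every node at a position below $\lambda$ has two *keys* $\kappa_j(v,0)$ and $\kappa_j(v,1)$. These are independent uniform bits, drawn once and then fixed. Keys at position $\lambda$ are zero. For a node $v$ at position $i$ with parent $u$, and for $z=(e,b)$, define
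$$
x_j(v,z)=\begin{cases}\sigma_j(v)&i=0,\\ b\oplus\kappa_j(u,e)&i>0,\end{cases}
\qquad\quad
Y_j(v,z)=x_j(v,z)\oplus\kappa_j(v,j_{i+1}).
\tag{1}
$$

Let $r$ denote the node at which the current relay began; it is a prefix of $v$. Following $\pi_j$ from position $0$ keeps $x_j=\sigma_j(r)$, so the last action has $b=\sigma_j(r)$. One index $j^*$ is chosen uniformly at random. A trajectory *passes* the relay if its last action has $b=\sigma_{j^*}(r)$.

The mechanism resembles the construction of one-out-of-many oblivious transfer from binary choices [11]. Coverage is constant because actions have no influence on $v$. The observation that exogenous state does not harm coverage is from [18].

**Making $\pi_{j^*}$ optimal everywhere.** Call a state *on track* if $x_{j^*}(v,z)=\sigma_{j^*}(r)$. From a state that is off track, $\pi_{j^*}$ fails the relay. For realizability it must be compensated for this failure, in a way that the learner cannot detect.

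We use $M$ *phases* of $\lambda$ relays each. Phase $\ell$ ends with a toll $R_\ell=2^{-\ell-1}$. The state carries a hidden *mode* $(p,q)\in\{0,1\}^2$. The bit $p$ is a ticket that waives the current toll, and $q$ is a book of tickets for all later tolls. Since the tolls halve, the two are worth the same, up to a small remainder that is charged at the end.

Call an action $(e,b)$ at node $v$ *faithful* if $b\oplus\kappa_{j^*}(v,e)=\sigma_{j^*}(r)$. Episodes start in mode $(1,1)$, and the rules are as follows.

1. An unfaithful action at a position below $\lambda$ changes mode $(1,1)$ to $(1,0)$.
2. An unfaithful action at position $\lambda$, that is, a failed relay, changes modes $(1,1)$ and $(1,0)$ to $(0,1)$. Actions cause no other changes of mode.
3. At the last step of phase $\ell$, after rule 2, the cost is $R_\ell(1-p)$ and the mode becomes $(q,q)$.
4. One final step follows phase $M$. Its cost is $(1-q)/2$ if the newest symbol of $v$ is at most $2^{-M}B$, and zero otherwise.

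All other costs are zero. The construction has three lengths, and each needs to be only about $\log n$. Long relays hide $j^*$. Many relays per phase hide the compensation. Many phases make the cost in rule 4 too rare to observe.

### 3.1 Analysis

For a budget of $n$ queries, set $\lambda=\lceil\log_2(16(n+T+1))\rceil$.

**Theorem 3.1.** *Suppose $M=\lfloor (T-1)/(\lambda(\lambda+1))\rfloor\ge1$. There is a class $\Pi$ of $2^\lambda$ policies over four actions with the following property. For every learner making at most $n$ queries, there are an MDP and an exploration distribution with coverage $16$ such that*
$$
\epsilon_{\rm class}\le2^{-M}\qquad\text{and}\qquad\mathbb E[J(\hat\pi)]-J^*\ge\tfrac3{16}.
$$
*If $M\ge\lambda$, the MDP can be chosen so that $\Pi$ is realizable. This is the case whenever $n+T+1\le2^{T^{1/3}-6}$.*

Together with Corollary 2.2, this determines the exponent of the realizable sample complexity up to a factor $\log T$. The Appendix also shows that the bound $2^{\Omega(T^{1/3})}$ persists when $\nu$ must be the state distribution of the uniformly random policy, with coverage $32T$.

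The theorem also bounds the error amplification from below by $2^{\Omega(T/\log^2(nT))}$. Theorem 2.1 has the same exponent up to factors of $\log\log n$ when $C$ and $|A|$ are constant: take $L$ of order $\log n$, $k$ of order $\log n/\log\log n$, and $\alpha=n^{-c}$ for a small constant $c$.

Without realizability, a single relay suffices.

**Theorem 3.2.** *Suppose $T\ge\lambda+1$, and let $D\in(0,2]$. There is a class $\Pi$ of $2^\lambda$ policies over four actions with the following property. Consider any learner making at most $n$ queries, which may include queries of $Q^*(s,a)$ at seen states. There is an MDP in which*

- *$\nu$ is the state distribution of the uniformly random policy and has coverage $4$;*
- *$\|d^t_\pi-\nu_t\|_1\le D$ for every policy $\pi$ and every time $t$;*
- *some policy in $\Pi$ has total cost zero;*

*and yet*
$$
\mathbb E[J(\hat\pi)]\ge\frac38\min\Big\{1,\ \frac D2\Big\lfloor\frac T{\lambda+1}\Big\rfloor\Big\}.
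$$

Taking $D=2$ shows that $2^{\Omega(T)}$ queries are needed to compete with the best policy in a class. Trajectory trees [7] attain $2^{O(T)}$ without any exploration distribution.

For small $D$, the excess cost is $\Omega(\min\{1,TD/\log(nT)\})$. In our normalization, NRPI guarantees excess cost at most $TD$ plus a vanishing regret term [13]. No method with polynomially many queries can improve this term by more than a logarithmic factor.

## 4 Discussion and Future Work

**Contribution.** A good policy class, a good exploration distribution and a simulator do not together make reinforcement learning polynomial in the horizon. Some further assumption is necessary, such as policy completeness, a realizable value class or structure in the dynamics. The obstacle in our examples is credit assignment alone, since every relevant region is easy to sample.

The results also separate two meanings of "the class contains an optimal policy." Optimality from the initial distribution leaves the complexity at $\exp(\Theta(T))$. Optimality at every state lowers it to $\exp(\tilde\Theta(T^{1/3}))$.

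**Limitations.** Our upper bound counts queries, and the greedy step of ListPI enumerates $\Pi$. The bound needs coverage of policies started from $\nu_t$, as well as from the initial distribution. The hard MDPs have very large state spaces and are not Block MDPs with few latent states, so they are consistent with the positive result of [8]. Our lower bounds concern guarantees in terms of $\epsilon_{\rm class}$ or the best cost in $\Pi$. They do not rule out guarantees for NRPI in terms of a policy completeness error.

**Future Work.** A factor $\log T$ remains between the exponents of the upper and lower bounds. It would also be useful to know whether the lists can be built with a cost-sensitive classification oracle, and whether they stabilize policy iteration in practice.

## Appendix: Proofs and Detailed Bounds

We first prove two estimation lemmas and a secrecy lemma for relays. The proofs of the theorems follow.

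## Lemmas

The first lemma evaluates the critic. Within a stage, say that $U_w$ has *depth* $d=k'+1-w$. Each $U_w$ is the cost-to-go of some policy, so $V^*\le U_w\le1$.

**Lemma A.1.** *Let $\beta=\lceil\log_4(2\Lambda)\rceil$, and let $U_w$ have depth $d$. For every integer $h\ge0$ and every seen state $s$ at the start of window $w$, there is an estimator $\hat U_{w,h}(s)\in[0,1]$ with*
$$
\mathbb E\big(\hat U_{w,h}(s)-U_w(s)\big)^2\le4^{-h}
$$
*that uses at most $T4^h\,(15\Lambda(h+d\beta+1))^{2d}$ queries.*

*Proof.* Set $\hat U_{w,0}=0$. For $h\ge1$ we use induction on $d$. If $d=0$, average $4^h$ rollouts of $\hat\pi$.

For $d\ge1$, let $H=h+\beta$ and fix $\pi\in G_w$. Define samples of levels $0,\dots,H$, each of which begins by running $\pi$ through the window from $s$ to a fresh state $s'$. A sample of level $0$ is the cost incurred. A sample of level $i\ge1$ is
$$
\hat U_{w+1,i}(s')-\hat U_{w+1,i-1}(s').
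$$
Both terms estimate $U_{w+1}(s')$. By the triangle inequality in $L_2$, a sample of level $i$ has second moment at most $9\cdot4^{-i}$. The same bound holds for $i=0$.

Average $n_i=9(H+1)4^{H-i}$ independent samples of each level $i$, and let $Z_\pi$ be the sum of the $H+1$ averages. Its variance is at most $4^{-H}$. Its mean telescopes to the expected window cost plus $\mathbb E\hat U_{w+1,H}(s')$, which is within $2^{-H}$ of $(\mathcal T^\pi_wU_{w+1})(s)$. Its mean squared error is therefore at most $2\cdot4^{-H}$.

Return $\min_{\pi\in G_w}Z_\pi$, clipped to $[0,1]$. The squared error of a minimum is at most the sum of the squared errors. Hence the mean squared error is at most $2\Lambda4^{-H}\le4^{-h}$.

To count queries, put $\Gamma=15\Lambda(h+d\beta+1)$. By induction, a sample of level $i\le H$ costs at most $3T4^i\Gamma^{2d-2}$. Since $4^\beta\le8\Lambda$, the total is at most
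$$
27\Lambda(H+1)^2\,4^H\,T\,\Gamma^{2d-2}\le216\Lambda^2(H+1)^2\,T4^h\,\Gamma^{2d-2}\le T4^h\Gamma^{2d}.\qquad\square
$$

The next lemma evaluates all short lists at once.

**Lemma A.2.** *Fix a window $w$ and condition on all choices made so far. With the number of queries stated in Theorem 2.1, one can form estimates such that, with probability at least $1-\delta/T$,*
$$
|\hat\Phi_w(G)-\Phi_w(G)|\le\alpha\qquad\text{for all }G\subseteq\Pi\text{ with }1\le|G|\le\Lambda.
$$

*Proof.* Write $F_\pi=\mathcal T^\pi_wU_{w+1}\in[0,1]$. Draw
$$
m=\big\lceil2\alpha^{-2}\big(\Lambda\log|\Pi|+\log(4T/\delta)\big)\big\rceil
$$
states $s_i$ from $\mu_w$. By Hoeffding's inequality and a union bound over at most $|\Pi|^\Lambda$ lists, every average $\frac1m\sum_i\min_{\pi\in G}F_\pi(s_i)$ is within $\alpha/2$ of $\Phi_w(G)$, except with probability $\delta/(2T)$.

From each $s_i$, grow $m'=\lceil32\alpha^{-2}\log(4Tm|\Pi|/\delta)\rceil$ independent trajectory trees through the window. Apply Lemma A.1 at every leaf with $h=\lceil\log_2(4/\alpha)\rceil$.

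In each tree, $\pi$ selects one path, which is distributed as a rollout of $\pi$. The cost of this path plus its leaf estimate lies in $[0,2]$ and has mean within $\alpha/4$ of $F_\pi(s_i)$. Let $\hat F_\pi(s_i)$ be the average over the trees. By Hoeffding's inequality again, all these averages are within $\alpha/2$ of their targets, except with probability $\delta/(2T)$. Set $\hat\Phi_w(G)=\frac1m\sum_i\min_{\pi\in G}\hat F_\pi(s_i)$.

The number of queries is at most
$$
m+mm'|A|^L\big(L+T4^h(15\Lambda(h+k\beta+1))^{2k}\big),
$$
which has the stated form. $\square$

For the lower bounds, consider a run of consecutive relays, of total length at most $T$, without modes or costs. An *explorer* is a randomized procedure that receives a table $\phi$, with one bit for every node at position $0$, and then makes at most $N$ queries. Each query returns a triple $(v,z,Y(v,z))$.

- In a *reset*, the explorer chooses a time and an action $z$, and $v$ is a uniform node at that time.
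- In a *step*, the explorer chooses a seen triple and an action $z$, and $v$ is a uniform child of that triple's node.

We draw the symbols in advance. Each query has its own uniform string in $[B]^T$. A reset to time $t$ uses the first $t$ symbols, and a step to time $t$ uses the $t$-th symbol. Call the strings *distinct* if no two agree in any coordinate. For $B\ge8TN^2$, this fails with probability at most $TN^2/(2B)\le1/16$.

When the strings are distinct, no node is returned twice, and no proper ancestor of a reset node is ever returned. Moreover, nodes descending from different resets have different first symbols.

**Lemma A.3.** *Fix distinct strings. In the* real *experiment, $j^*$ is uniform and $\phi=\sigma_{j^*}$. In the* null *experiment, $\phi$ is uniform and independent of all secrets and keys. The joint laws of $\phi$, the explorer's random bits and its transcript in the two experiments are within total variation distance $N2^{-\lambda}$.*

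*Proof.* The table $\phi$ and the random bits have the same law in both experiments, so fix them. The explorer is now deterministic.

Call a returned node at position $i$ a *$j$-node* if it was reached from a returned node at position $0$ of the same relay by steps whose actions have first bits $j_1,\dots,j_i$. In particular, every returned node at position $0$ is a $j$-node. A transcript *opens* $j$ if it contains a $j$-node at position $\lambda$. Each returned node opens at most one index, so a transcript opens at most $N$ indices.

Fix a possible transcript $\tau$ that does not open $j$. The explorer produces $\tau$ exactly when the tables give the listed advice at every listed pair $(v,z)$. We claim that the probability of this event, given the table $\sigma_j$, does not depend on $\sigma_j$.

It suffices to consider flipping one entry $\sigma_j(r)$. If $r$ is not returned in $\tau$, no listed advice changes. Otherwise, also flip the key $\kappa_j(v,j_{i+1})$ at every $j$-node $v$ of the relay that begins at $r$, where $i$ is the position of $v$. All these positions are below $\lambda$, because $\tau$ does not open $j$. We check the listed advice using (1).

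- At each of these $j$-nodes, both $x_j$ and the node's own key are flipped, so $Y_j$ is unchanged.
- Any other returned child of such a node was reached with $e\ne j_{i+1}$. It uses the parent's other key, so neither of its terms changes.
- No other listed advice involves a flipped bit.

The flips give a measure-preserving bijection on the key tables that preserves the event. This proves the claim.

Let $P_j$ be the law of the transcript given $j^*=j$, and let $P_0$ be its null law. By the claim, $P_j(\tau)=P_0(\tau)$ whenever $\tau$ does not open $j$. Hence $\mathrm{TV}(P_j,P_0)\le P_0(j\text{ is opened})$. Averaging over the $2^\lambda$ values of $j$ gives the bound. $\square$

## ListPI Analysis

**Proof of Theorem 2.1.** There are at most $T$ windows. We may therefore assume that Lemma A.2 succeeds in all of them, and the query bound follows from that lemma.

Let $\pi'\in\Pi$ attain $\epsilon_{\rm class}$, and put $\eta=T\epsilon_{\rm class}$. Fix a stage with windows $1,\dots,k'$. Let $g$ be the mean of $V^{\hat\pi}-V^*$ under the exploration distribution at the start of the following stage, with $g=0$ for the last stage. Let $g'$ be the same quantity at the start of the present stage. Define
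$$
X_w=\mathbb E_{\mu_w}\big[\mathcal T^{\pi'}_wU_{w+1}-V^*\big],\qquad X=\max_wX_w,\qquad
\rho_w=\big(U_w-\mathcal T^{\pi'}_wU_{w+1}\big)_+ .
$$

*Step 1: each list leaves a small residual.* Let $G^i$ be the list in window $w$ after $i$ greedy choices. The first choice competes with $\pi'$, so
$$
\Phi_w(G^1)-\mathbb E_{\mu_w}V^*\le X+2\alpha. \tag{2}
$$
The gain from adding $\pi'$ to a list $G$ is
$$
\Phi_w(G)-\Phi_w(G\cup\{\pi'\})=\mathbb E_{\mu_w}\Big(\min_{\pi\in G}\mathcal T^\pi_wU_{w+1}-\mathcal T^{\pi'}_wU_{w+1}\Big)_+ .
$$
This can only decrease as $G$ grows, and for the final list it equals $\mathbb E_{\mu_w}\rho_w$. For $1\le i<\Lambda$, the greedy rule thus gives
$$
\mathbb E_{\mu_w}\rho_w\le\Phi_w(G^i)-\Phi_w(G^i\cup\{\pi'\})\le\Phi_w(G^i)-\Phi_w(G^{i+1})+2\alpha .
$$
Average over $i$. Using (2), $\Phi_w(G^\Lambda)\ge\mathbb E_{\mu_w}V^*$ and $\Lambda-1\ge2Ck$, we obtain
$$
\mathbb E_{\mu_w}\rho_w\le\frac{X+2\alpha}{2Ck}+2\alpha. \tag{3}
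$$

*Step 2: the critic's error does not compound within the stage.* Run $\pi'$ from a state drawn from $\mu_w$ to the end of the stage. Write $s_t$ for the state at time $t$ and $s^{(i)}$ for the state at the start of window $i$. Repeated use of $U_i\le\mathcal T^{\pi'}_iU_{i+1}+\rho_i$ gives
$$
X_w\le\mathbb E\Big[\text{cost incurred}+\sum_{i=w+1}^{k'}\rho_i(s^{(i)})+V^{\hat\pi}(s^{(k'+1)})-V^*(s^{(w)})\Big].
$$
By telescoping $V^*$ along the trajectory, the right side equals
$$
\mathbb E\Big[\sum_t\big(Q^*(s_t,\pi'(s_t))-V^*(s_t)\big)+\sum_{i=w+1}^{k'}\rho_i(s^{(i)})+(V^{\hat\pi}-V^*)(s^{(k'+1)})\Big].
$$
Every term is nonnegative, so coverage lets us replace each state distribution by $C$ times the exploration distribution. With (3), this yields
$$
X\le C(\eta+g)+Ck\Big(\frac{X+2\alpha}{2Ck}+2\alpha\Big).
$$
Put $\zeta=\eta+4k\alpha$. Rearranging gives
$$
X+2\alpha\le2C(\eta+g)+4\alpha+4Ck\alpha\le2C(g+\zeta). \tag{4}
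$$

*Step 3: the error of the output policy.* Since $V^*\le U_{w+1}$, inequalities (2) and (4) imply, in every window,
$$
\mathbb E_{\mu_w}\big[\mathcal T^{\hat\pi}_wV^*-V^*\big]\le2C(g+\zeta).
$$
The integrand is nonnegative. Telescope $V^*$ along a run of $\hat\pi$ through the stage, and apply coverage again. This gives
$$
g'\le C\big(2kC(g+\zeta)+g\big),\qquad\text{and hence}\qquad g'+\zeta\le4kC^2(g+\zeta).
$$
Iterating over the stages, $\mathbb E_{\nu_1}[V^{\hat\pi}-V^*]\le(4kC^2)^{\lceil T/(kL)\rceil}\zeta$. The initial distribution is at most $C\nu_1$, which completes the proof. $\square$

**Proof of Corollary 2.2.** Take $k=L=\lceil T^{1/3}\rceil$, so that there are at most $k$ stages. Take $\alpha=\epsilon/(4kC(4kC^2)^k)$. Theorem 2.1 then gives excess cost at most $\epsilon$.

The factors $|A|^L$ and $\mathrm{poly}(1/\alpha)$ in the query bound have the required form. For the remaining factor, $\log(4/\alpha)\le u+\log(1/\epsilon)$ for some $u$ with $k\le u=O(k\log(2Ck))$. Therefore
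$$
(\log(4/\alpha))^k\le u^k\exp\big(k\log(1/\epsilon)/u\big)\le u^k/\epsilon.\qquad\square
$$

## Lower Bound Analysis

Throughout, $N=n+T+1$, so that $N2^{-\lambda}\le1/16$. This budget covers training and one test episode of the output policy.

**Proof of Theorem 3.1.** Use the construction of Section 3, with $B$ a multiple of $2^M$ and $B\ge8TN^2$. It takes $M\lambda(\lambda+1)+1\le T$ steps. Any remaining steps are spent in an idle state of zero cost. The total cost of a trajectory is at most $\sum_\ell R_\ell+1/2\le1$. We first treat the case $M\ge\lambda$.

*Step 1: states and coverage.* To hide the mode, give each node a pad $\omega(v)\in\{0,1\}^2$, drawn uniformly and independently with the other tables. A state is the tuple
$$
\big(v,\ z,\ y,\ (p,q)\oplus\omega(v)\big).
$$
Call it *valid* if $y=Y(v,z)$ and, in case its mode is $(1,1)$, it is on track.

Transitions preserve validity. Indeed, states at position $0$ are always on track. At other positions, mode $(1,1)$ can only follow a faithful action, which leads to a state on track. Invalid tuples are never reached, and we let them move to an idle state at zero cost. The state space and $\Pi$ are thus the same for all tables.

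The initial distribution has uniform $v$ and $z$, and mode $(1,1)$. To draw from $\nu_t$, choose $v$, $z$ and $(p,q)$ uniformly, and replace $(1,1)$ by $(1,0)$ if the state is off track. During the idle steps at the end, $\nu_t$ is a point mass.

Every valid state at time $t$ has $\nu_t$-probability at least $B^{-t}/16$. Under any policy and any allowed start, the node at time $t$ is uniform, so each state has probability at most $B^{-t}$. The coverage is therefore $16$.

*Step 2: realizability.* For valid states in phase $\ell$, define
$$
V=R_\ell\,(2-p-q).
$$
This is consistent with the ends of phases. For $\ell<M$, rule 3 charges $R_\ell(1-p)$ and leads to value $R_{\ell+1}(2-2q)=R_\ell(1-q)$. For $\ell=M$, the expected cost of rule 4 is $R_M(1-q)$.

Rules 1 and 2 never increase $p+q$. They decrease it only when an unfaithful action is taken in mode $(1,1)$. In that mode the state is on track, so by (1) the action of $\pi_{j^*}$ is faithful. Hence $V$ satisfies the Bellman optimality equation, and $\pi_{j^*}$ attains the minimum. At final, idle and invalid states all actions are equivalent. So $\pi_{j^*}$ is optimal at every state, and $J^*=0$.

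*Step 3: simulating the learner.* Fix a learner, and append one test episode of its output. Condition on the strings being distinct and on none of them having a symbol at most $2^{-M}B$ in the coordinate used by rule 4. This excludes probability at most $1/16+N2^{-M}\le1/8$. Rule 4 now never charges a cost.

No node is returned twice, so the displayed modes are independent uniform pairs, independent of everything except the pads. Also, the bit $p$ at a draw from $\nu_t$ is a fresh uniform bit, since the replacement in Step 1 changes only $q$.

We build an explorer that runs the learner. It obtains $(v,z,y)$ from its own queries and generates the displayed modes and the reset bits $p$ itself. When a query ends phase $\ell$, the explorer considers the trajectory leading to that query from its reset.

- If the reset lies in phase $\ell$, after the first step of that phase, the explorer computes the toll exactly. The toll is waived if and only if $p=1$ at the reset and all relays since then were passed. The explorer checks this by reading the relevant entries of $\phi$.
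- Otherwise the trajectory runs through all of phase $\ell$. The explorer charges $R_\ell$ without reading $\phi$.

Let $F$ be the event that some queried trajectory runs through a whole phase and passes all its $\lambda$ relays, as judged by $\phi$. In the real experiment, the explorer's costs are correct unless $F$ occurs. Its simulation can therefore be coupled with the true interaction so that the two coincide outside $F$.

*Step 4: $F$ is unlikely.* Consider the null experiment. Given the explorer's random bits, its transcript and the entries of $\phi$ that it has read, the unread entries are independent and uniform.

A trajectory that runs through all of phase $\ell$ involves $\lambda$ different entries of $\phi$ in that phase. None of these is read. Indeed, the entries read in phase $\ell$ belong to trajectories from other resets, whose nodes have different first symbols. Such a trajectory therefore passes all its relays with conditional probability $2^{-\lambda}$.

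At most $N$ queries end a phase, so $F$ has null probability at most $N2^{-\lambda}\le1/16$. By Lemma A.3, its real probability is at most $1/8$.

Including the excluded strings, with probability at least $3/4$ the test episode pays the first toll $R_1=1/4$. Thus $\mathbb E[J(\hat\pi)]\ge3/16$ on average over $j^*$ and the tables, and so also for some fixed choice of them.

*Step 5: the remaining claims.* If $M<\lambda$, remove the cost in rule 4. Steps 1, 3 and 4 still apply, with no need to exclude small symbols, and still $J^*=0$. From any state before the final step and under any policy, the removed cost had expectation between $0$ and $R_M$. Each value $Q^*(s,a)$ at such a state therefore falls by an amount in $[0,R_M]$. So the action of $\pi_{j^*}$ is within $R_M$ of optimal everywhere, and $\epsilon_{\rm class}\le2^{-M}$.

Finally, $n+T+1\le2^{T^{1/3}-6}$ implies $\lambda+1\le T^{1/3}$. Then $\lambda^2(\lambda+1)+1\le T$, which gives $M\ge\lambda$. $\square$

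**Exploration by the uniform policy.** Modify the realizable MDP as follows. With probability $1/2$, an episode starts as before. For each $t$, with probability $1/(2T)$, it waits in an idle state labelled $t$ and enters a state drawn from $\nu_t$ at time $t$. The policy $\pi_{j^*}$ remains optimal everywhere.

The waiting states have the same probabilities under all policies. On the other states, every policy has distribution at most $16\nu_t$, while the uniform policy has distribution at least $\nu_t/(2T)$. The uniform policy's state distribution therefore has coverage $32T$.

A query to the new MDP can be answered with at most $T+1$ queries to the old one. The excess cost of a policy in the new MDP is at least half its excess cost in the old one. Hence expected excess cost below $3/32$ still requires $2^{\Omega(T^{1/3})}$ queries.

**Proof of Theorem 3.2.** Divide the horizon into $W=\lfloor T/(\lambda+1)\rfloor$ slots of length $\lambda+1$, and put $\theta=\min\{1/W,D/2\}$. The initial state selects each slot with probability $\theta$, and no slot with the remaining probability. The selected slot contains one relay, with no modes and with $B\ge8TN^2$. Its node starts as a single uniform symbol, and its initial $z$ is uniform. Failing the relay costs $1$. All other steps are spent in idle states of zero cost that record only the time and the selected slot.

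The policy $\pi_{j^*}$ has cost zero. Actions affect only $z$ and the advice it determines, and $z$ is uniform under the uniform policy. So the coverage is $4$. At any time, the state lies in a relay with probability at most $\theta$, and the idle states have the same probabilities under all policies. Hence $\|d^t_\pi-\nu_t\|_1\le2\theta\le D$.

An unrestricted policy can always pass, because $\sigma_{j^*}(r)$ is a function of the state. So $Q^*$ equals the immediate cost at the last position of a relay and is zero elsewhere. An explorer that knows $\phi=\sigma_{j^*}$ can therefore answer every query of the learner exactly, using at most one query of its own for each.

Let the explorer also run one test episode, conditioned to contain a relay. If the strings are distinct, this relay starts at a node $r$ whose entry $\phi(r)$ has not been read. In the null experiment, the test episode thus fails with probability exactly $1/2$. By Lemma A.3 and the bound on distinctness, it fails in the real experiment with probability at least
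$$
\tfrac12-\tfrac1{16}-\tfrac1{16}=\tfrac38 .
$$
An episode contains a relay with probability $W\theta=\min\{1,WD/2\}$. Averaging over $j^*$ and the tables gives a fixed MDP with $\mathbb E[J(\hat\pi)]\ge\frac38\min\{1,WD/2\}$. $\square$
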